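# Beyond Intermediate Risk Measures: Sharp Limits on Interpreting Risk-Sensitive Policies with Evolving Coherent Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy that optimizes a static risk measure is often described as following a risk preference that evolves during the episode. We determine how far this description holds in finite Markov decision processes, when the preference at each history is a law-invariant risk measure of the remaining return. For a Spectral Risk Measure (SRM) with bounded spectrum $\phi$, let $\kappa=(\sqrt{\phi(0)}-\sqrt{\phi(1)})/(\sqrt{\phi(0)}+\sqrt{\phi(1)})$. Consider an optimal policy, with ties broken by expected return. Under the intermediate risk measures of the Pflug–Pichler decomposition, its worst-case suboptimality is exactly $\kappa$ times the range of the remaining return. For CVaR this is the whole range. Under the best coherent risk measure the factor is exactly $\kappa/4$, and an explicit convex risk measure reduces it to zero.

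Changing the policy does not rescue coherence. Every finite-horizon problem has an arbitrarily small perturbation in which any policy that is time-consistent for history-dependent coherent measures acts risk-neutrally in the original problem. With nonnegative returns, such policies can guarantee exactly the fraction $\phi(1)$ of the optimal SRM, which is zero for CVaR. Finally, the expectation and the worst case are the only law-invariant coherent objectives that always have an optimal policy of this kind.

## 1. Introduction

Risk-sensitive Reinforcement Learning (RL) replaces the expected return with a risk measure such as the Conditional Value-at-Risk (CVaR). A static risk measure is applied once, to the return of the whole episode. Its meaning at the initial state is clear, but it does not say what the agent is optimizing later. The continuation of an optimal policy is generally not optimal for the same measure.

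An influential response is to let the measure change. Pflug & Pichler (2016) decompose a coherent risk measure into conditional measures whose risk levels depend on the history. Moghimi & Ku (2025) show how to compute these intermediate measures for any SRM from the return distributions of Distributional RL. They present them as the objectives for which the policy remains optimal, and hence as a tool for monitoring the agent.

Behind this proposal lies a broader hope. A fixed law-invariant coherent preference is time-consistent only if it is the expectation or the worst case (Kupper & Schachermayer, 2009). One would like to escape this restriction by allowing the preference to evolve. We show that this is impossible in general, even when the preferences are chosen with full knowledge of the environment and the policy. We also determine exactly how much of the interpretation survives.

Our contributions, for law-invariant risk measures and bounded spectra, are the following:

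- We find the exact worst-case error of the intermediate risk measures. We give a coherent alternative whose worst-case error is four times smaller, and prove that no coherent choice does better. A convex, non-coherent measure has no error (Section 4).
- We prove that an arbitrarily small perturbation can force every coherently time-consistent policy to be risk-neutral in a given finite-horizon problem. This yields the exact price of time-consistency for every SRM (Theorems 5.1 and 5.2).
- We classify the coherent objectives whose optimal policies can always be explained by evolving coherent preferences. Only the expectation and the worst case qualify (Theorem 5.3).

## 2. Related Works

Static CVaR and SRM objectives are optimized by solving an expected-utility problem on an augmented state space and searching over the utility (Bäuerle & Ott, 2011; Bäuerle & Glauner, 2021; Moghimi & Ku, 2025). We use one consequence of this approach: an SRM-optimal policy also maximizes the expectation of a concave utility.

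Chow et al. (2015) use the CVaR decomposition for dynamic programming. Hau et al. (2023) show that the required saddle point can fail to exist, and Godbout & Durand (2025) study this failure further. These are the closest negative results. They concern one rule for updating the risk level, and Moghimi & Ku (2025) respond by using the decomposition only for interpretation. Our lower bounds concern interpretation itself, and they cover every update rule and every law-invariant coherent measure. The decomposition of a fixed return, including Theorem 5.1 of Moghimi & Ku (2025), is unaffected.

Kupper & Schachermayer (2009) and Shapiro (2012) require consistency for all returns at once. We require it only along one policy in one environment, which is a much weaker demand. A similar weak notion was studied for mean-variance portfolios by Cui et al. (2012). Hanany & Klibanoff (2007) obtain consistency by updating a set of priors according to the chosen plan. Shapiro & Li (2026) construct conditional risk measures under which a given policy is time-consistent. Here the form of the explanation is fixed in advance: each history receives one function of the return distribution, applied to all competing continuations. Nested risk measures (Ruszczyński, 2010) are generally not of this form.

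Several ingredients of our proofs are classical. Positively homogeneous preferences favor extreme stakes (Yaari, 1987). Efficient random variables are supported by concave utilities (Peleg & Yaari, 1975). The constant $\kappa$ has the form of the contraction coefficient of Birkhoff (1957). Our $1/e$ bound uses a distribution from minimax-regret pricing (Bergemann & Schlag, 2008), and our convex measure is a shortfall risk measure (Föllmer & Schied, 2002).

## 3. Preliminary Studies

### 3.1. Risk Measures

All returns are bounded, and larger values are better. A *risk measure* is a monotone, law-invariant functional on the bounded random variables of an atomless probability space, with $\rho(X+m)=\rho(X)+m$. It is a *convex risk measure* if it is concave in $X$. It is *coherent* if, in addition, $\rho(\lambda X)=\lambda\rho(X)$ for $\lambda\ge0$. **Law invariance is assumed throughout.**

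Let $F_X$ and $Q_X$ be the distribution and quantile functions of $X$, and let $S_X(q)=\mathbb E(q-X)^+$. For $\alpha\in(0,1]$,
$$
\operatorname{CVaR}_\alpha(X)=\frac1\alpha\int_0^\alpha Q_X(u)\,du=\max_q\{q-S_X(q)/\alpha\},\tag{1}
$$
with the maximum attained at $q=Q_X(\alpha)$ (Rockafellar & Uryasev, 2000). We set $\operatorname{CVaR}_0=\operatorname{ess\,inf}$.

We call a risk measure *spectral* if it equals $\int\operatorname{CVaR}_\alpha\,\mu(d\alpha)$ for a probability measure $\mu$ on $[0,1]$. Every coherent risk measure is an infimum of spectral ones (Kusuoka, 2001; Jouini et al., 2006). Hence, for coherent $\rho$,
$$
S_Y\le S_X\quad\Longrightarrow\quad\rho(Y)\ge\rho(X).\tag{2}
$$

A *spectrum* is a bounded, nonincreasing, left-continuous probability density $\phi$ on $(0,1]$, and we write $\phi(0)=\phi(0+)$. With $g(u)=\int_0^u\phi$,
$$
\operatorname{SRM}_\phi(X)=\int_0^1\phi(u)Q_X(u)\,du=\int_{\mathbb R}\big[\mathbf 1_{z\ge0}-g(F_X(z))\big]dz.\tag{3}
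$$
This is the spectral measure with $\phi(u)=\int_{[u,1]}\mu(d\alpha)/\alpha$. In particular, $\phi(1)=\mu(\{1\})$ is the weight on the expectation. Since $g$ is concave, $\operatorname{SRM}_\phi$ is convex under mixtures of distributions. We write
$$
r=\frac{\phi(1)}{\phi(0)},\qquad \kappa=\frac{1-\sqrt r}{1+\sqrt r}.
$$
Thus $\kappa=0$ only for the expectation, and $\kappa=1$ for $\operatorname{CVaR}_\alpha$ with $0<\alpha<1$.

### 3.2. Markov Decision Process

We consider Markov decision processes (MDPs) with finitely many states, actions and reward values, a fixed initial state, and discount factor $\gamma\in(0,1)$. Policies may be randomized and history-dependent. The objective is to maximize $\operatorname{SRM}_\phi(G^\pi)$, where $G^\pi=\sum_t\gamma^tR_t$.

The policy space is compact in the product topology, and both the objective and $\mathbb EG^\pi$ are continuous on it. We let $\pi^*$ be an optimal policy and $G^*$ its return. If $\phi(1)=0$, we take $\pi^*$ to have the largest expected return among optimal policies. Without this convention, a CVaR agent that has secured its target could discard rewards at no cost.

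A history $H$ at time $t$ is *reachable* under a policy if it has positive probability. Given $H$, the return is $s+cZ_H$. Here $s$ is the discounted reward collected so far, $c=\gamma^t$, and $Z_H$ is the remaining return. Let $\mathcal Y_H$ be the set of remaining returns attainable from $H$ by any policy. Let $D_H$ be the length of the smallest interval that contains all their supports.

A *decision tree* is an MDP of bounded horizon in which each state has a unique history and the whole return is paid at the last step. Every finite-horizon MDP unfolds into one. In a decision tree, randomized policies generate exactly the mixtures of the trajectory distributions of deterministic policies (Kuhn, 1953).

### 3.3. Decomposition and Time-Consistency

Let $U$ be the rank of $G^*$: given the trajectory, $U$ is uniform on $[F_{G^*}(G^*-),F_{G^*}(G^*)]$. Put $\alpha_H=\mathbb P(U\le\alpha\mid H)$ and $\xi_H=\mathbb E[\phi(U)\mid H]$. When $\xi_H>0$, the *intermediate risk measure* of Pflug & Pichler (2016), in the version computed by Moghimi & Ku (2025), is
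$$
\rho^{\rm int}_H(Y)=\frac1{\xi_H}\int\frac{\alpha_H}{\alpha}\operatorname{CVaR}_{\alpha_H}(Y)\,\mu(d\alpha).\tag{4}
$$
Given $H$, the event $\{U\le\alpha\}$ is a lower tail of $Z_H$. Therefore
$$
\rho^{\rm int}_H(Z_H)=\mathbb E[\phi(U)Z_H\mid H]/\xi_H.\tag{5}
$$

**Definition 3.1.** For a given policy, the *error* of a risk measure $\rho$ at a reachable history $H$ is
$$
\operatorname{err}_H(\rho)=\frac{\sup_{Y\in\mathcal Y_H}\rho(Y)-\rho(Z_H)}{D_H}\in[0,1],
$$
with $0/0=0$. The policy is *$\varepsilon$-time-consistent* if at every reachable history, including the initial one, some coherent $\rho_H$ has error at most $\varepsilon$. For $\varepsilon=0$, we call it *coherently time-consistent*.

The measures $\rho_H$ may depend on the MDP, the policy and the entire history. They need not be related to each other or to the objective. Errors of coherent measures are unchanged by positive affine transformations of the return, and hence by unfolding.

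## 4. The Error of Intermediate Risk Preferences

We begin with what can be guaranteed for the optimal policy. Besides (4), we consider two constructions. The first is the coherent measure
$$
\rho^{\rm coh}_H(Y)=\inf\Big\{\operatorname{SRM}_\psi(Y):\ \psi\text{ a spectrum with }\ \mathbb EZ_H-\operatorname{SRM}_\psi(Z_H)\le\frac{\kappa D_H}4\Big\}.\tag{6}
$$
It takes the worst case over the spectra that charge a limited risk premium for the agent's own return distribution.

For the second, let $q_\alpha=Q_{G^*}(\alpha)$ and
$$
h(z)=\phi(1)z+\int_{(0,1)}\Big[q_\alpha-\frac{(q_\alpha-z)^+}{\alpha}\Big]\mu(d\alpha).\tag{7}
$$
Put $v_H=\mathbb Eh(s+cZ_H)$. Call $Y$ *acceptable* if $\mathbb Eh(s+cY)\ge v_H$. In the special case $v_H=\sup h$, require also that $\mathbb EY\ge\mathbb EZ_H$. Define
$$
\rho^{\rm cvx}_H(Y)=\sup\{m:\ Y-m\text{ is acceptable}\}.\tag{8}
$$

**Theorem 4.1.** *Let $\phi$ be a spectrum, let $\pi^*$ be as in Section 3.2, and let $H$ be reachable under $\pi^*$.*

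*(a) If $\xi_H>0$, then $\operatorname{err}_H(\rho_H^{\rm int})\le\kappa$.*

*(b) Some spectral risk measure has error at most $1/e$.*

*(c) The coherent measure (6) has error at most $\kappa/4$.*

*(d) The measure (8) is a convex risk measure with error $0$. Moreover, switching at $H$ to any continuation that maximizes it preserves optimality for $\operatorname{SRM}_\phi$.*

The next theorem shows that these constants are sharp already for two-step problems.

**Theorem 4.2.** *Let $\phi\not\equiv1$ be a spectrum and let $\delta>0$. Each of the following occurs at a reachable time-one history of some two-step decision tree with a unique optimal policy.*

*(a) The intermediate risk measure has error at least $\kappa-\delta$.*

*(b) Every spectral risk measure has error at least $1/e-\delta$, provided that $\phi$ takes arbitrarily small positive values.*

*(c) Every coherent risk measure has error at least $\kappa/4-\delta$.*

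*If $\phi(1)=0$, each of (a) and (c) can be made to hold at all time-one histories simultaneously. For every $\phi\not\equiv1$, there is such a tree in which no time-one history has a coherent measure with error $0$.*

The proofs are in Appendices B and C. For the dual power spectrum $\phi(u)=\nu(1-u)^{\nu-1}$ with $\nu>1$, the four worst-case errors are exactly $1$, $1/e$, $1/4$ and $0$.

The proof of Theorem 4.1(a) also applies to the expectation. In the worst case, therefore, the intermediate measure describes the agent no better than calling it risk-neutral.

Theorem 4.2(c) also limits algorithm design. Consider an agent that acts greedily with respect to a coherent measure of an exact distributional critic. However it adapts that measure to the history, it is strictly suboptimal in some two-step problem, for every SRM other than the expectation.

**Example 1.** Let the objective be $\operatorname{CVaR}_{0.5}$. With probability $3/4$, the episode ends with return $5$. Otherwise the agent reaches a state $x$ with three actions.

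| Action at $x$ | Return (prob. $1/4$) | Return (prob. $3/4$) | $\operatorname{CVaR}_{0.5}$ of the episode |
|---|---|---|---|
| safe | 3 | 3 | 4 |
| middle | 1 | 5 | **4.5** |
| risky | 0 | 8 | 4.375 |

The optimal action is the middle one. Call its return $Z$. The intermediate measure at $x$ is $\operatorname{CVaR}_{0.6}$, which values $Z$ at $10/3$ and the risky action at $14/3$.

No other coherent $\rho$ explains the choice. The risky return is $2Z-2$, so it beats $Z$ whenever $\rho(Z)>2$. The safe action beats $Z$ whenever $\rho(Z)<3$.

## 5. The Price of Time-Consistency

One might accept a slightly worse policy in exchange for an exact coherent explanation. Such policies exist, since risk-neutral backward induction produces one. We now show that nothing better can be guaranteed.

Let $M$ be a decision tree with returns in $(0,1]$. An *$\eta$-perturbation* of $M$ is obtained by two changes:

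1. At some leaves, the return is replaced by $0$ with probability $\eta$.
2. A new initial chance move leads to $M$ with probability $1-\eta$. Otherwise it leads to one of finitely many one-step problems with returns in $(0,1]$.

**Theorem 5.1.** *Let $M$ be any decision tree with returns in $(0,1]$, and let $\pi^\circ$ be a deterministic policy that maximizes its expected return. For every $\eta\in(0,1)$, there is an $\eta$-perturbation in which every coherently time-consistent policy follows $\pi^\circ$ in $M$ almost surely. Moreover, for some $\varepsilon>0$, every $\varepsilon$-time-consistent policy, once in $M$, follows $\pi^\circ$ with probability at least $1-\eta$.*

The proof is in Appendix D. A coherent explanation at the initial state forces the policy to maximize some concave utility. If that utility justifies leaving $\pi^\circ$, it also selects the middle action in some problem like Example 1. By compactness, finitely many such problems expose all these utilities at once.

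To quantify the loss, define
$$
P_\phi(\varepsilon)=\inf_M\frac{\sup\{\operatorname{SRM}_\phi(G^\pi):\pi\text{ is }\varepsilon\text{-time-consistent}\}}{\max_\pi\operatorname{SRM}_\phi(G^\pi)},
$$
where $M$ ranges over decision trees with returns in $[0,1]$ and positive optimal value.

**Theorem 5.2.** *For every spectrum $\phi$,*
$$
P_\phi(0)=\lim_{\varepsilon\downarrow0}P_\phi(\varepsilon)=\phi(1),\qquad\text{and}\qquad P_\phi(\varepsilon)=1\iff\varepsilon\ge\kappa/4.
$$
*Over the same trees, the worst-case additive loss of the best coherently time-consistent policy is $\max_u\,(g(u)-u)$.*

For $\operatorname{CVaR}_\alpha$ with $0<\alpha<1$, the guaranteed fraction is $0$ and the additive loss is $1-\alpha$. These are exactly the guarantees obtained by ignoring risk. Table 1 evaluates the constants for spectra used in the experiments of Moghimi & Ku (2025).

*Table 1. Worst-case errors, and the fraction of the optimal value that coherent time-consistency can guarantee.*

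| Objective | Error of (4) | Best coherent error | $P_\phi(0)$ |
|---|---|---|---|
| $\operatorname{CVaR}_\alpha$, $0<\alpha<1$ | 1 | 0.25 | 0 |
| Dual power, $\nu>1$ | 1 | 0.25 | 0 |
| Exponential, $\phi(u)\propto e^{-4u}$ | 0.762 | 0.190 | 0.075 |
| $\frac12\operatorname{CVaR}_{0.2}+\frac12\mathbb E$ | 0.420 | 0.105 | 0.5 |

The obstruction extends beyond spectral objectives.

**Theorem 5.3.** *For a law-invariant coherent risk measure $\rho$, the following are equivalent.*

*(i) Every decision tree has a policy that maximizes $\rho(G^\pi)$ and is coherently time-consistent.*

*(ii) $\rho$ is the expectation or the essential infimum.*

Thus the coherent case of the Kupper–Schachermayer classification persists when the preference may change arbitrarily with the history. In particular, the theorem excludes the nondegenerate expectiles, mean-semideviations and Entropic Values-at-Risk. Theorems 5.2 and 5.3 are proved in Appendix E.

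## 6. Conclusion

An SRM-optimal agent cannot in general be described as optimizing an evolving law-invariant coherent risk measure. The best such description has worst-case error $\kappa/4$, and insisting on an exact one can cost as much as ignoring risk. An exact description becomes available once positive homogeneity is dropped. It requires only the utility $h$, the augmented state and the current return distribution.

Our results have three limitations. i) They are worst-case statements, and the intermediate measures may be accurate in particular environments. ii) We determine the best spectral error only for spectra with arbitrarily small positive values. For other spectra we know that it lies between $\kappa/4$ and $\min\{\kappa,1/e\}$. iii) We do not determine $P_\phi(\varepsilon)$ for $0<\varepsilon<\kappa/4$.

## Impact Statement

This work is theoretical. It shows that a reported risk level can misdescribe an optimal agent's choices, which matters when such levels are used to audit decision systems.

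## Appendix A. Auxiliary Results

Call a spectrum $k$ *admissible* if $k(v)\ge r\,k(u)$ for all $u,v\in(0,1)$. The constant spectrum is admissible.

The first lemma says that each competing continuation is rejected by some admissible spectrum. That spectrum depends on the competitor.

**Lemma A.1.** *Let $H$ be reachable under $\pi^*$, let $Z=Z_H$, and let $Y\in\mathcal Y_H$. Then $\mathbb Eh(s+cY)\le v_H$. If equality holds, switching to $Y$ at $H$ preserves optimality. Furthermore, some admissible $k$ satisfies $\operatorname{SRM}_k(Y)\le\operatorname{SRM}_k(Z)$.*

*Proof.* The function $h$ is concave with slopes in $[\phi(1),\phi(0)]$. By (1), every policy satisfies
$$
\mathbb Eh(G^\pi)\le\operatorname{SRM}_\phi(G^\pi)\le\operatorname{SRM}_\phi(G^*)=\mathbb Eh(G^*).
$$
Switching to $Y$ at $H$ changes the expected utility by $\mathbb P(H)\big(\mathbb Eh(s+cY)-v_H\big)$. This proves the first two claims.

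Let $h'$ be the right derivative and define
$$
\tilde k(u)=\int_0^1h'\big(s+c[(1-\tau)Q_Z(u)+\tau Q_Y(u)]\big)\,d\tau.
$$
This function is nonincreasing, takes values in $[\phi(1),\phi(0)]$, and satisfies
$$
c\int_0^1\tilde k\,(Q_Y-Q_Z)\,du=\mathbb Eh(s+cY)-v_H\le0.
$$
If $\int\tilde k>0$, let $k$ be the left-continuous version of $\tilde k/\int\tilde k$. Otherwise $\phi(1)=0$ and switching to $Y$ preserves optimality. The choice of $\pi^*$ then gives $\mathbb EY\le\mathbb EZ$, so $k\equiv1$ works. ∎

For $p\in(0,1)$, write $p^\sharp=p/(p+r(1-p))$. If $r>0$, differentiation gives
$$
\max_p\,(p^\sharp-p)=\kappa,\qquad\text{attained at }p=\frac{\sqrt r}{1+\sqrt r}.\tag{9}
$$

**Lemma A.2.** *If $\psi$ and $k$ are admissible and $f$ is bounded and measurable, then $\int_0^1(\psi-k)f\le\kappa\,(\sup f-\inf f)$.*

*Proof.* It suffices to show that $\int(\psi-k)^+\le\kappa$, which is trivial if $r=0$. Let $r>0$. Monotonicity and admissibility give $r\psi(u)k(v)\le\psi(v)k(u)$, whichever of $u$ and $v$ is larger.

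Let $E=\{\psi>k\}$, $a=\int_Ek$ and $b=\int_E\psi$. Integrating over $u\in E$ and $v\notin E$ yields $rb(1-a)\le a(1-b)$. Hence $b\le a/(a+r(1-a))$, and $b-a\le\kappa$ by (9). ∎

**Lemma A.3.** *Let $X$ and $T$ take finitely many values in $[0,1]$, and let $p_0=\mathbb P(X=\min X)$. Let $X'$ be their mixture with weights $1-\eta$ and $\eta\le1/2$. Every coherent $\rho$ satisfies $\rho(X')\le\rho(X)+2\eta/p_0$. If $T\ge\min X$, then also $\rho(X')\ge\rho(X)-2\eta/p_0$.*

*Proof.* By Kusuoka's representation, it suffices to treat $\operatorname{CVaR}_\alpha$. For $\alpha\le p_0/2$, we have $\operatorname{CVaR}_\alpha(X')\le\min X=\operatorname{CVaR}_\alpha(X)$, with equality if $T\ge\min X$. For $\alpha>p_0/2$, the two values differ by at most $\alpha^{-1}\int|Q_X-Q_{X'}|\le2\eta/p_0$. ∎

## Appendix B. Proof of Theorem 4.1

Write $Z=Z_H$ and $D=D_H$. Fix $Y\in\mathcal Y_H$ and take $k$ from Lemma A.1.

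**(a)** By (4), $\rho_H^{\rm int}$ has spectrum
$$
\psi(u)=\frac1{\xi_H}\int\mathbf 1_{u\le\alpha_H}\frac{\mu(d\alpha)}\alpha.
$$
The integral is nonincreasing in $u$ and is at most $\phi(0)$. It is at least $\phi(1)$, because $\alpha_H=1$ when $\alpha=1$. Thus $\psi$ is admissible.

The functions $Q_Y$ and $Q_Z$ are nondecreasing and each increases by at most $D$. Their difference therefore has oscillation at most $D$. By Lemma A.2,
$$
\operatorname{SRM}_\psi(Y)-\operatorname{SRM}_\psi(Z)\le\int(\psi-k)(Q_Y-Q_Z)\le\kappa D.
$$

**(b)** Assume $D>0$ and rescale the returns in $\mathcal Y_H$ to $[0,1]$. Let $b=\mathbb EZ$. If $b=1$, the expectation has error $0$. Otherwise let $T\in[0,b]$ have distribution function $(1-b)/(1-z)$ on $[0,b]$.

The map $\alpha\mapsto\operatorname{CVaR}_\alpha(Z)$ is continuous and nondecreasing on $[0,1]$, and it ends at $b$. Let $A$ be the smallest level at which it is at least $T$. Let $\rho$ be the spectral measure whose mixing distribution is the law of $A$. Then
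$$
\rho(Z)\ge\mathbb ET=b+(1-b)\ln(1-b).
$$

Since $\operatorname{SRM}_k$ is a mixture of CVaRs, some level $\beta$ satisfies $\operatorname{CVaR}_\beta(Y)\le\operatorname{CVaR}_\beta(Z)=:y$. On $\{T\le y\}$ we have $A\le\beta$, so $\operatorname{CVaR}_A(Y)\le y$. Elsewhere $\operatorname{CVaR}_A(Y)\le1$. Hence
$$
\rho(Y)\le1-(1-y)\,\mathbb P(T\le y)=b.
$$
The error is at most $-(1-b)\ln(1-b)\le1/e$.

**(c)** The feasible set in (6) contains $\psi\equiv1$, so $\rho_H^{\rm coh}$ is coherent. By definition, $\rho^{\rm coh}_H(Z)\ge\mathbb EZ-\kappa D/4$. It remains to prove that $\rho^{\rm coh}_H(Y)\le\mathbb EZ$.

Let $a=\mathbb EZ-\operatorname{SRM}_k(Z)\ge0$. If $a\le\kappa D/4$, then $k$ is feasible and $\operatorname{SRM}_k(Y)\le\mathbb EZ$.

Otherwise put $\tau=\kappa D/(4a)<1$ and $\psi=1-\tau+\tau k$. This spectrum charges the premium $\tau a=\kappa D/4$ for $Z$, so it is feasible. Lemma A.2 gives $\mathbb EY-\operatorname{SRM}_k(Y)\le\kappa D=4a\tau$. Therefore
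$$
\begin{aligned}
\operatorname{SRM}_\psi(Y)&=\operatorname{SRM}_k(Y)+(1-\tau)\big(\mathbb EY-\operatorname{SRM}_k(Y)\big)\\
&\le\mathbb EZ-a+4a\tau(1-\tau)\le\mathbb EZ.
\end{aligned}
$$

**(d)** The acceptable returns form a convex, monotone, law-invariant set that is closed under uniform limits. It contains all large constants and excludes all sufficiently negative ones. So (8) is a finite convex risk measure, and $\rho^{\rm cvx}_H(Z)\ge0$.

Suppose that $Y-m$ is acceptable for some $m>0$. By Lemma A.1,
$$
v_H\le\mathbb Eh(s+c(Y-m))\le\mathbb Eh(s+cY)\le v_H.
$$
A nondecreasing concave function can be constant on an interval only at its maximum. Hence $v_H=\sup h$ and $\phi(1)=0$. Switching to $Y$ then preserves optimality, while acceptability gives $\mathbb EY\ge\mathbb EZ+m$. This contradicts the choice of $\pi^*$.

Thus $\rho_H^{\rm cvx}\le0$ on $\mathcal Y_H$, and $Z$ is a maximizer. Every maximizer has value $0$ and is therefore acceptable. By Lemma A.1, switching to it preserves optimality. ∎

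## Appendix C. Proof of Theorem 4.2

Negative returns below can be removed by adding a constant. By convexity under mixtures, a deterministic policy that strictly beats all other deterministic policies is the unique optimal policy.

### C.1. Coherent Measures

Choose $w\in(0,1]$, $p,\tau\in(0,1)$ and $n\ge1$. Put $m=w/n$ and $\bar u=wp+m$. We will always take $\bar u<1$ small enough that $\phi(\bar u)>0$. Suppose that
$$
\frac{p\,\phi(0)}{\phi(\bar u)}<\theta_1<\theta_2<\frac{p\,\phi(\bar u)}{p\,\phi(\bar u)+(1-p)\phi(1-m)}.\tag{10}
$$
Let $B$ be Bernoulli with parameter $p$, and define
$$
Z=-\tau B,\qquad Y_1=-\tau\theta_1,\qquad Y_2=(1-\tau)\theta_2-B.
$$
Their supports span an interval of length $1$ inside $[-1,1]$.

With probability $1-w$, the tree returns $0$. Otherwise it moves to one of the states $1,\dots,n$, each reached with probability $m$. State $i$ offers the returns $\vartheta^iZ$, $\vartheta^iY_1$ and $\vartheta^iY_2$, where $0<\vartheta<\tau$.

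**Claim.** *For small $\vartheta$, the unique optimal policy chooses $Z$ in every state.*

Take another deterministic policy, and let $i$ be the smallest index at which it differs. In both policies, replace the returns at states $j>i$ by $0$. This changes each SRM by at most $\vartheta^{i+1}$.

The nonzero returns at states $j<i$ lie below $-\vartheta^i$. Let $F$ be the distribution function of the unscaled action at state $i$. The overall distribution function at $\vartheta^iz$ then equals
$$
(i-1)mp+mF(z)\ \text{ for }z\in[-1,0),\qquad 1-m+mF(z)\ \text{ for }z\in[0,1].
$$
The first expression is at most $\bar u$, and the second is at least $1-m$. By (3), choosing $Y_1$ instead of $Z$ loses at least
$$
\vartheta^im\tau\,\big[\theta_1\phi(\bar u)-p\,\phi(0)\big].
$$
Choosing $Y_2$ loses at least
$$
\vartheta^im(1-\tau)\big[p(1-\theta_2)\phi(\bar u)-(1-p)\theta_2\phi(1-m)\big].
$$
Both brackets are positive by (10) and do not depend on $\vartheta$. For small $\vartheta$, both losses exceed $2\vartheta^{i+1}$. This proves the claim.

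For a coherent $\rho$, put $\theta=-\rho(-B)$. Then
$$
\rho(Y_1)-\rho(Z)=\tau(\theta-\theta_1),\qquad\rho(Y_2)-\rho(Z)=(1-\tau)(\theta_2-\theta).\tag{11}
$$
With $\tau=1/2$, the error at every state $i$ is therefore at least $(\theta_2-\theta_1)/4$. We now choose the parameters.

- If $r>0$, take $p$ from (9), $n=1$ and $w\to0$. The two ends of (10) tend to $p$ and $p^\sharp$, so the bound tends to $\kappa/4$.
- If $r=0$, take $w=1$, then $p$ small, then $n$ large. The ends of (10) approach $0$ and $1$. The bound tends to $1/4$ at all time-one histories.
- If $0<r<1$, we may also take $w=1$ and let $p,m\to0$. The ratio of the right end of (10) to the left end tends to $1/r>1$. This gives a positive error at all time-one histories.

This proves (c) and the accompanying statements about coherent measures.

### C.2. The Intermediate Measure

Let $r=0$ and use the tree above with $w=1$. Given the return $0$, the rank $U$ is uniform on $[p,1]$. Hence $\xi_H\ge1-g(p)$ at every state.

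By Appendix B(a), the spectrum of $\rho_H^{\rm int}$ is at most $\phi(0)/\xi_H$. Its parameter in (11) therefore satisfies $\theta\le p\,\phi(0)/(1-g(p))$. Taking $p$ and $\tau$ small and $\theta_2$ close to $1$ makes the error arbitrarily close to $1$ at all time-one histories.

Now let $r>0$, and take $p$ from (9) and a small $d>0$. The tree returns $0$ with probability $1-w$. Otherwise it offers two actions. One returns the constant $-(p+d)$. The other returns $Z$, equal to $-1$ with probability $p$ and to $d$ otherwise.

The constant action has overall value $-(p+d)g(w)$, and $Z$ has overall value at least $-g(wp)$. So $Z$ is uniquely optimal for small $w$.

Its two outcomes occupy the ranks $[0,wp]$ and $[1-w(1-p),1]$. By (5), $\rho^{\rm int}_H(Z)\to-p^\sharp+d(1-p^\sharp)$ as $w\to0$. The range is $1+d$. Letting $d\to0$ gives errors that approach $p^\sharp-p=\kappa$. This proves (a).

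### C.3. Spectral Measures

Fix a large $n$. Let $N=\lfloor n(1-1/e)\rfloor$, $z_j=j/n$ and $d=n^{-2}$. Since $\phi$ is left-continuous and takes arbitrarily small positive values, it has continuity points $0<u_0<\dots<u_N<1$ whose values $s_j=\phi(u_j)$ satisfy $0<s_{j+1}\le d\,s_j$. Put $p_j=s_N/s_j$, so that $p_j\le d\,p_{j+1}$ and $p_N=1$.

With probability $1-w$, the tree pays a return $W$ supported on $\{z_0,\dots,z_N,1\}$, with $F_W(z_j)=u_j$. Otherwise it offers the following actions:

- $Z$, supported on $\{z_0,\dots,z_N\}$, with $F_Z(z_j)=p_j$;
- $Y_j$ for $0\le j<N$, equal to $z_j$ with probability $2np_j$ and to $1$ otherwise.

By (3), an action $X$ has overall value
$$
C(w)-w\int_0^1\phi(F_W(z))F_X(z)\,dz+o(w),
$$
where $C(w)$ does not depend on $X$. The integral equals $s_N$ for $Z$ and is at least $2s_N$ for each $Y_j$. So $Z$ is uniquely optimal for small $w$.

Put $\lambda_j=1/(n-j)$ and $\Lambda=\sum_{j<N}\lambda_j$. Then $\Lambda\le\ln\frac n{n-N}\le1$, and $\Lambda\to1$ as $n\to\infty$.

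Given $\alpha\in[0,1]$, let $i$ be the smallest index with $p_i\ge\alpha$. Then $\operatorname{CVaR}_\alpha(Z)\le i/n$. For every $j$ we have $\operatorname{CVaR}_\alpha(Y_j)\ge z_j$. For $j\le i-2$ we have $\alpha>p_j/d$, and hence $\operatorname{CVaR}_\alpha(Y_j)\ge1-2/n$. Since $\lambda_j(1-z_j)=1/n$,
$$
\sum_{j<N}\lambda_j\operatorname{CVaR}_\alpha(Y_j)-\operatorname{CVaR}_\alpha(Z)\ \ge\ \Lambda-\frac2n-\frac{N-i+1}n-\frac in\ =\ \Lambda-\frac{N+3}n.
$$
This bound does not depend on $\alpha$, so it holds for every spectral $\rho$. Moreover, $\max_j\rho(Y_j)\ge\sum_j\lambda_j\rho(Y_j)$ and the range is $1$. The bound tends to $1/e$, which proves (b). ∎

## Appendix D. Proof of Theorem 5.1

A *test* is a one-step problem with returns in $(0,1]$ and three actions. They return a constant $x$, a two-valued random variable $R$, and the *middle* return $(x+R)/2-d$ for some $d>0$. Every coherent $\rho$ satisfies
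$$
\rho\big((x+R)/2-d\big)\le\max\{x,\rho(R)\}-d.\tag{12}
$$

Let $\mathcal U$ be the set of nondecreasing concave functions $f$ on $[0,1]$ with $f(0)=0$ and $f(1)=1$. Such functions may jump at $0$, but they are continuous on $(0,1]$. The set $\mathcal U$ is a closed subset of $[0,1]^{[0,1]}$, so it is compact under pointwise convergence.

**Lemma D.1.** *If $f\in\mathcal U$ is not affine on $(0,1]$, then in some test the middle action is the unique maximizer of $\mathbb Ef$.*

*Proof.* Choose $0<a<b\le1$ such that $f$ is not affine on $[a,b]$. Then $f(a)<f(b)$. Let $R$ be uniform on $\{a,b\}$, and choose $x\in(a,b)$ with $f(x)=\mathbb Ef(R)$. Concavity gives
$$
\mathbb Ef\big((x+R)/2\big)\ge f(x),
$$
with equality only if $f$ is affine on both $[a,x]$ and $[x,b]$.

In the case of equality, $f$ has a kink at $x$ and is strictly increasing on $[x,b]$. Replace $b$ by some $b'\in(x,b)$. The new point $x'$ satisfies $x'<x<b'$, so $f$ is not affine on $[x',b']$ and the inequality becomes strict.

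By continuity, it remains strict after a small $d>0$ is subtracted from the middle return. ∎

We say that a policy *deviates* from $\pi^\circ$ if it takes a different action with positive probability.

**Lemma D.2.** *Let $M$ be a decision tree with returns in $[0,1]$. Let $\pi^\circ$ be a deterministic policy whose return $G^\circ$ is almost surely positive. Suppose that every deviating deterministic policy has a return $G$ with $\mathbb P(G=0)>0$ and $\mathbb EG<\mathbb EG^\circ$.*

*Then there is a finite family of tests with the following property. For any $\eta\in(0,1)$, let $M_\eta$ lead to $M$ with probability $1-\eta$ and to a uniformly chosen test otherwise. If $\pi_n$ is $\varepsilon_n$-time-consistent in $M_\eta$, with $\varepsilon_n\to0$ and $\pi_n\to\pi$, then $\pi$ does not deviate from $\pi^\circ$ in $M$.*

*Proof.* **Step 1: choosing the tests.** Let $\mathcal K$ be the set of $f\in\mathcal U$ such that $\mathbb Ef(G)\ge\mathbb Ef(G^\circ)$ for some deviating deterministic policy of $M$. There are finitely many such policies, so $\mathcal K$ is compact.

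No $f\in\mathcal K$ is affine on $(0,1]$. Indeed, if $f(z)=a+(1-a)z$ there, then $a\in[0,1]$ and
$$
\mathbb Ef(G)=a\,\mathbb P(G>0)+(1-a)\mathbb EG<a+(1-a)\mathbb EG^\circ=\mathbb Ef(G^\circ).
$$
For a fixed test, the functions that strictly prefer its middle action form an open set. By Lemma D.1, these sets cover $\mathcal K$. Choose a nonempty finite family of tests that still covers it.

**Step 2: $\pi$ maximizes $\mathbb Ef$ for some $f\in\mathcal U$.** Let $\sigma=z_1<\dots<z_L$ be the positive returns of $M_\eta$. Let $Z$ and $Z_n$ be the returns of $\pi$ and $\pi_n$. Let $\rho_n$ be a coherent measure with error at most $\varepsilon_n$ for $\pi_n$ at the initial history. Following $\pi^\circ$ in $M$ guarantees a return of at least $\sigma$, so
$$
\rho_n(Z_n)\ge\sigma-\varepsilon_n.
$$

Suppose that some attainable return $Y$ has $S_Y(z_j)<S_Z(z_j)$ for all $j$. Then there is $\Delta>0$ such that $S_{Z_n}(z_j)-S_Y(z_j)\ge\Delta$ for all $j$ and all large $n$. Both functions vanish on $(-\infty,0]$, are affine between consecutive points of $\{0,z_1,\dots,z_L\}$, and have slope $1$ beyond $z_L$. Hence $S_{Z_n}-S_Y$ is nonnegative everywhere and is at least $\Delta$ on $[\sigma,\infty)$.

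Put $X_n=(1+\Delta)Z_n-\Delta\sigma/2$. We check that $S_Y\le S_{X_n}$.

- For $q\ge\sigma$, this follows from $|X_n-Z_n|\le\Delta$.
- For $q<\sigma$, we have $S_Y(q)\le S_{Z_n}(q)=q^+\,\mathbb P(Z_n=0)\le S_{X_n}(q)$, because $X_n<0$ on $\{Z_n=0\}$.

By (2) and coherence,
$$
\varepsilon_n\ge\rho_n(Y)-\rho_n(Z_n)\ge\Delta\big(\rho_n(Z_n)-\sigma/2\big)\ge\Delta(\sigma/2-\varepsilon_n).
$$
This fails for large $n$, so no such $Y$ exists.

The vectors $(S_Y(z_j)-S_Z(z_j))_{j\le L}$, over attainable $Y$, therefore form a convex set disjoint from the open negative orthant. By separation, there is a nonzero $\nu\ge0$ with $\sum_j\nu_j(S_Y(z_j)-S_Z(z_j))\ge0$ for all attainable $Y$. Equivalently, $\pi$ maximizes $\mathbb Ef$ for
$$
f(z)=\frac{\sum_j\nu_j\min\{z,z_j\}}{\sum_j\nu_jz_j},
$$
and this function belongs to $\mathcal U$.

**Step 3: the contradiction.** Expected utility is additive over the initial branches. So $\pi$ maximizes $\mathbb Ef$ separately in $M$ and in each test.

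Suppose that $\pi$ deviates in $M$. Write its restriction to $M$ as a mixture of deterministic policies with positive weights. All of them maximize $\mathbb Ef$, and at least one deviates. Hence $f\in\mathcal K$.

By Step 1, there is a test in which $\pi$ takes the middle action with probability one. There, $\pi_n$ takes it with probability tending to one. By (12) and Lemma A.3, every coherent measure has error at least $d-o(1)$ for $\pi_n$ at that test, uniformly in the measure. The test is reachable, so this contradicts $\varepsilon_n\to0$. ∎

**Proof of the theorem.** At each leaf of $M$ that $\pi^\circ$ does not reach, replace the return by $0$ with probability $\eta$. Every deviating policy reaches such a leaf with positive probability. It now has a positive probability of return $0$, and a strictly smaller mean than $\pi^\circ$. Add the tests of Lemma D.2.

For a coherently time-consistent policy, apply the lemma to the constant sequence. This proves the first claim.

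If the second claim failed, there would be $(1/n)$-time-consistent policies that leave $\pi^\circ$ in $M$ with conditional probability greater than $\eta$. A subsequence converges, and its limit deviates. This contradicts Lemma D.2. ∎

## Appendix E. Proofs of Theorems 5.2 and 5.3

### E.1. Proof of Theorem 5.2

Let $G^\circ$ be the return of a policy obtained by risk-neutral backward induction. This policy is coherently time-consistent, with $\rho_H=\mathbb E$. The optimal SRM is at most $\mathbb EG^\circ$. For returns in $[0,1]$, formula (3) gives
$$
\operatorname{SRM}_\phi(G^\circ)\ge\phi(1)\,\mathbb EG^\circ,\qquad\mathbb EG^\circ-\operatorname{SRM}_\phi(G^\circ)\le\max_u\,(g(u)-u).
$$
Hence $P_\phi(\varepsilon)\ge\phi(1)$ for all $\varepsilon\ge0$, and the additive loss is at most the stated value.

For the converse, fix $v,\sigma\in(0,1)$. Let $M$ offer a sure return $v$ and a gamble that returns $1$ with probability $v$ and $\sigma$ otherwise. The gamble has the larger mean. Apply Theorem 5.1, and take $\varepsilon$ from it.

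Every $\varepsilon$-time-consistent policy has a return distribution within total variation $2\eta$ of the gamble. Choosing the sure return gives a distribution within $2\eta$ of the constant $v$. Since $g$ is $\phi(0)$-Lipschitz, the former policies have value at most
$$
\sigma+1-g(1-v)+2\eta\phi(0),
$$
while the optimum is at least $v-2\eta\phi(0)$.

The function $P_\phi$ is nondecreasing. Letting $\sigma,\eta\to0$ therefore gives
$$
\lim_{\varepsilon\downarrow0}P_\phi(\varepsilon)\le\frac{1-g(1-v)}v,
$$
and the right side tends to $\phi(1)$ as $v\to0$. The same trees give additive losses that approach $g(1-v)-(1-v)$, for any $v\in(0,1)$.

If $\varepsilon\ge\kappa/4$, Theorem 4.1(c) shows that $P_\phi(\varepsilon)=1$. If $\varepsilon<\kappa/4$, take a tree from Theorem 4.2(c) with $\kappa/4-\delta>\varepsilon$, and rescale its returns into $(0,1]$. By Lemma A.3, every $\varepsilon$-time-consistent policy avoids the optimal action at the designated history with probability bounded away from zero. The optimal policy is unique and the policy space is compact, so the values of these policies are bounded away from the optimum. Thus $P_\phi(\varepsilon)<1$. ∎

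### E.2. Proof of Theorem 5.3

Backward induction for the expectation or the worst case shows that (ii) implies (i). Now assume (i).

We first show that there are no finitely supported returns $A$ and $B$ with
$$
\min A=0<\min B,\qquad\mathbb EA<\mathbb EB,\qquad\rho(A)>\rho(B).\tag{13}
$$
Given such a pair, scale it into $[0,1]$ and let $M$ offer these two returns. Lemma D.2 applies with $\pi^\circ$ choosing $B$. So every coherently time-consistent policy in $M_\eta$ chooses $B$ with probability one.

By Lemma A.3, such a policy has value at most $\rho(B)+O(\eta)$. Choosing $A$ gives at least $\rho(A)-O(\eta)$. For small $\eta$, this contradicts (i).

Next, let $X$ and $X'$ be finitely supported, with minimum $0$ and equal means. Since (13) fails for $A=X$ and $B=X'+d$ whenever $d>0$, we have $\rho(X)\le\rho(X')$. By symmetry, $\rho(X)=\rho(X')$.

Positive homogeneity now gives $\rho(X)=\lambda\mathbb EX$ for all such $X$, with a single constant $\lambda$. It lies in $[0,1]$ because $\operatorname{ess\,inf}\le\rho\le\mathbb E$. Translation and uniform approximation yield
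$$
\rho=\lambda\,\mathbb E+(1-\lambda)\operatorname{ess\,inf}.
$$

It remains to exclude $0<\lambda<1$. Modify Example 1 so that $x$ is reached with probability $\eta$ and the return is $1$ otherwise. The middle action has overall value $1+3\lambda\eta$. Mixing it with the safe action lowers the mean and leaves the minimum unchanged. Any policy that uses the risky action has value at most $\lambda(1+5\eta)$.

For small $\eta$, the middle action is therefore uniquely optimal. By Example 1, no coherent measure explains it, which contradicts (i). Hence $\lambda\in\{0,1\}$. ∎
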